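# A short proof of a performance bound for adaptive MPC with bounded parameter uncertainties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moreno-Mora, Beckenbach and Streif bounded the infinite horizon cost of a tube-based adaptive model predictive controller in terms of the optimal cost and the initial parameter error. Their setting is a noise-free linear system with affine uncertainty, quadratic cost, polytopic constraint and parameter sets, robust terminal conditions and a feasible initial state. We give a short, self-contained proof of their theorem in this setting. The earlier proof needs a quadratic upper bound on the value function. We avoid it by observing that each optimal prediction is a projection onto a convex set, so that every revision of the prediction is paid for by a decrease in cost. The constants are explicit, and the factor in front of the optimal cost can be taken arbitrarily close to one at the price of larger additive terms.

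## I. Introduction

Model predictive control (MPC) computes its input from a finite horizon prediction. With an exact model and suitable terminal conditions, the accumulated closed-loop cost is at most the initial value $V_N$ of the optimization problem [1]. In adaptive MPC the model changes between time steps, and the telescoping argument behind this estimate acquires an error term.

Lorenzen, Cannon and Allgöwer [2] combined robust tubes with a least mean squares estimator and proved finite-gain stability. Their argument was reused in [3]. Building on [2], Moreno-Mora, Beckenbach and Streif [4, Thm. 1] compared the closed-loop cost with the optimal infinite horizon (IH) cost of the true system. Later work treats other schemes: economic MPC for open-loop stable systems [5], MPC with a fixed inexact model [6], and nonlinear adaptive MPC with soft state constraints [7].

The proof in [4] splits the error term by Young's inequality and absorbs one part through a bound $V_N\le c_\theta\|x\|^2$ on the feasible set. For this bound it refers to [2, Thm. 14] and to the theory of explicit MPC [8]. It also imports from [2] the estimator inequality, recursive feasibility, a perturbation estimate for the predicted states and a difference inequality for $V_N$. The analysis in [7] likewise uses a quadratic upper bound on the value function.

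This note proves the theorem of [4] without such a bound and without importing any of these results. Regard a predicted trajectory, or *plan*, as a vector whose squared norm is its cost. The proof then rests on two facts.

1. The optimal plan has least norm in a convex set. Hence its cost is below that of the shifted previous plan by the squared size of the revision, up to the effect of the prediction error.
2. Every planned stage equals a stage that is later executed plus at most $N$ revisions, where $N$ is the horizon. Hence the total size of all plans is controlled by the quantities that the cost decrease pays for.

One application of the Cauchy–Schwarz inequality combines the two.

The estimator inequality and the shifted candidate are due to [2] and are reproved here. Lipschitz estimates on compact sets are used in a similar way in [5], the square root of the value function is used in [9], and the projection inequality is classical. For a cost that penalizes only input corrections, a convergence proof without an upper bound on $V_N$ appears in [10]. We are not aware of an earlier use of the two facts above as a replacement for that bound.

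Sec. II describes the controller, Sec. III proves the performance bound, and Sec. IV gives an example.

*Notation.* $\|\cdot\|$ is the Euclidean norm or its induced matrix norm, $\|x\|_P^2=x^\top Px$, and $[x]_i$ is the $i$-th entry of $x$. Polytopes are nonempty and bounded. $\Pi_\Theta$ is the Euclidean projection onto $\Theta$.

## II. Problem setup and preliminaries

The setting is that of [4]. The plant is
$$x_{k+1}=A(\theta^*)x_k+B(\theta^*)u_k,\qquad x_k\in\mathbb R^n,\quad u_k\in\mathbb R^m. \tag{1}$$

**Assumption 1.** $(A(\theta),B(\theta))=(A_0,B_0)+\sum_{i=1}^p[\theta]_i(A_i,B_i)$, and the unknown $\theta^*$ lies in a known polytope $\Theta\subset\mathbb R^p$.

A *stage* is a pair $s=(x,u)$. Stages are constrained to a polytope $\mathbb Z=\{(x,u):Fx+Gu\le\mathbf 1\}$, and their cost is
$$|s|^2:=\|x\|_Q^2+\|u\|_R^2,\qquad Q,R\succ0.$$
The IH cost of a trajectory is $\sum_{k\ge0}|(x_k,u_k)|^2$. We write $V_\infty(x_0)$ for its infimum over the trajectories of (1) in $\mathbb Z$ that start at $x_0$, and $J_\infty^{\rm MPC}(x_0)$ for its value under the controller below.

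### A. Parameter estimation

The membership sets are $\Theta_0=\Theta$ and
$$\Theta_{k+1}=\{\theta\in\Theta_k: x_{k+1}=A(\theta)x_k+B(\theta)u_k\}.$$
They are nested polytopes containing $\theta^*$.

Put $D(x,u)=[A_1x+B_1u,\dots,A_px+B_pu]$ and $D_k=D(x_k,u_k)$. Fix a gain $\mu>0$ with $\mu\sup_{s\in\mathbb Z}\|D(s)\|^2<1$. Starting from $\hat\theta_0\in\Theta$, the point estimate is updated by
$$e_k=x_{k+1}-A(\hat\theta_k)x_k-B(\hat\theta_k)u_k,\qquad \hat\theta_{k+1}=\Pi_\Theta(\hat\theta_k+\mu D_k^\top e_k). \tag{2}$$
With $\tilde\theta_k=\theta^*-\hat\theta_k$, the prediction error is $e_k=D_k\tilde\theta_k$.

**Lemma 1** (cf. [2, Lem. 5]). *If $(x_k,u_k)\in\mathbb Z$ for all $k$, then*
$$\|\hat\theta_{k+1}-\hat\theta_k\|\le\sqrt\mu\,\|e_k\|,\qquad \sum_{k\ge0}\|e_k\|^2\le\|\tilde\theta_0\|^2/\mu .$$

*Proof.* The projection is nonexpansive and fixes $\hat\theta_k$ and $\theta^*$. Since $\mu\|D_k\|^2\le1$, this gives the first claim and also
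$$\|\tilde\theta_{k+1}\|^2\le\|\tilde\theta_k-\mu D_k^\top e_k\|^2\le\|\tilde\theta_k\|^2-\mu\|e_k\|^2 .$$
Summing over $k$ gives the second. ∎

### B. Adaptive MPC

The design uses a gain $K$, a terminal weight $P\succ0$ and a polytope $\mathbb X_0\subset\mathbb R^n$. Let $A_{cl}(\theta)=A(\theta)+B(\theta)K$.

**Assumption 2.** For all $\theta\in\Theta$ and $\xi\in\mathbb R^n$,
$$|(\xi,K\xi)|^2+\|A_{cl}(\theta)\xi\|_P^2\le\|\xi\|_P^2. \tag{3}$$

**Assumption 3.** There is a nonempty polyhedron $\mathbb X_f\subset\mathbb R^n\times\mathbb R_{\ge0}$ such that, for each $(z,\alpha)\in\mathbb X_f$:

- $(\xi,K\xi)\in\mathbb Z$ for all $\xi\in z+\alpha\mathbb X_0$;
- some $(z^+,\alpha^+)\in\mathbb X_f$ satisfies $A_{cl}(\theta)(z+\alpha\mathbb X_0)\subseteq z^++\alpha^+\mathbb X_0$ for all $\theta\in\Theta$.

Assumption 2 combines the conditions imposed on $K$ and $P$ in [4]. In Assumption 3 one successor serves all $\theta$, which is the reading required by the shifted candidate in [2], [4].

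Fix $N\ge1$. A sequence $v=(v_0,\dots,v_{N-1})$ is *admissible*, written $v\in\mathbb V(x,\Theta_k)$, if there is a tube $\mathbb T_l=z_l+\alpha_l\mathbb X_0$, $\alpha_l\ge0$, $0\le l\le N$, with $x\in\mathbb T_0$, $(z_N,\alpha_N)\in\mathbb X_f$ and
$$A_{cl}(\theta)\xi+B(\theta)v_l\in\mathbb T_{l+1},\qquad(\xi,K\xi+v_l)\in\mathbb Z \tag{4}$$
for all $l<N$, $\xi\in\mathbb T_l$ and $\theta\in\Theta_k$. It suffices to impose (4) at the vertices of $\mathbb X_0$ and $\Theta_k$, which gives finitely many linear inequalities in $(z,\alpha,v)$. Thus $\mathbb V(x,\Theta_k)$ is a polyhedron.

The *plan* generated by $(x,\theta,v)$ is $y(x,\theta,v)=(s_0,\dots,s_{N-1},\xi_N)$, where
$$\xi_0=x,\qquad \xi_{l+1}=A_{cl}(\theta)\xi_l+B(\theta)v_l,\qquad s_l=(\xi_l,K\xi_l+v_l).$$
It is linear in $(x,v)$ and polynomial in $\theta$. Its MPC cost is
$$|y|^2:=\sum_{l<N}|s_l|^2+\|\xi_N\|_P^2 ,$$
and $\langle\cdot,\cdot\rangle$ denotes the inner product of this norm. Iterating (3) gives
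$$|y(x,\theta,0)|\le\|x\|_P\qquad(\theta\in\Theta). \tag{5}$$

At time $k$ the controller finds the minimizer $\bar v_k$ of
$$V_N(x_k,\hat\theta_k,\Theta_k)=\min_{v\in\mathbb V(x_k,\Theta_k)}|y(x_k,\hat\theta_k,v)|^2 \tag{6}$$
and applies $u_k=Kx_k+\bar v_{0|k}$, where $\bar v_{0|k}$ is the first entry of $\bar v_k$.

Let $Sv=(v_1,\dots,v_{N-1},0)$, and let $c_f$ be the supremum of $\|\xi\|_P^2$ over $\xi\in z+\alpha\mathbb X_0$, $(z,\alpha)\in\mathbb X_f$. It is finite because $(\xi,K\xi)\in\mathbb Z$.

**Lemma 2.** *Let Assumptions 1 and 3 hold.*

*(i) If (6) is feasible at time $k$, then $(x_k,u_k)\in\mathbb Z$ and $S\bar v_k\in\mathbb V(x_{k+1},\Theta_{k+1})$.*

*(ii) If $v\in\mathbb V(x,\Theta_k)$, then $y(x,\theta^*,v)$ has its stages in $\mathbb Z$ and terminal cost at most $c_f$.*

*(iii) There is a constant $L$, depending only on the design data, such that*
$$|y(x,\theta,v)-y(x,\theta',v)|\le L\|\theta-\theta'\|\qquad\text{for all }\theta,\theta'\in\Theta,\ v\in\mathbb V(x,\Theta_k). \tag{7}$$

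*Proof.* Since $\theta^*\in\Theta_k$, the true trajectory follows the tube. This proves (ii) and shows that $(x_k,u_k)\in\mathbb Z$ and $x_{k+1}\in\mathbb T_1$. To finish (i), drop $\mathbb T_0$, append the successor of $\mathbb T_N$ from Assumption 3, and use $\Theta_{k+1}\subseteq\Theta_k$. By (ii), the pairs $(x,v)$ in (7) lie in a bounded set determined by $\mathbb Z$ and $K$. A polynomial map is Lipschitz on bounded sets, which proves (iii). ∎

The Appendix gives a formula for $L$, which the proof of the theorem does not need.

## III. Closed-loop IH performance bound

We first compare $V_N$ with $V_\infty$, and then the closed-loop cost with $V_N$.

Let $\Delta$ be the largest value of $\sum_{l<N}|s_l-s_l'|^2$ over pairs of $N$-step trajectories in $\mathbb Z$ with a common initial state and a common parameter in $\Theta$. It is at most $N\max_{s,s'\in\mathbb Z}|s-s'|^2$.

**Proposition 1.** *Let Assumptions 1 and 3 hold, $\mathbb V(x_0,\Theta_0)\neq\emptyset$ and $\hat\theta_0\in\Theta$. Then*
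$$\sqrt{V_N(x_0,\hat\theta_0,\Theta_0)}\le\Big(\big(\sqrt{V_\infty(x_0)}+\sqrt\Delta\big)^2+c_f\Big)^{1/2}+L\|\tilde\theta_0\|. \tag{8}$$

*Proof.* Take any admissible $v$. By (7), the left side is at most $|y(x_0,\theta^*,v)|+L\|\tilde\theta_0\|$. By Lemma 2(ii), the stages of $y(x_0,\theta^*,v)$ are within distance $\sqrt\Delta$ of the first $N$ stages of any trajectory of (1) in $\mathbb Z$ from $x_0$, and its terminal cost is at most $c_f$. Apply the triangle inequality and take the infimum over these trajectories. ∎

Choose $\beta$ with $P\preceq\beta(Q+K^\top RK)$, and set
$$\Gamma=\sqrt{(N+1)(N/2+\beta)},\qquad C=2\Gamma\big(L+\sqrt{\|P\|/\mu}\,\big).$$

**Theorem 1.** *Let Assumptions 1–3 hold, $\mathbb V(x_0,\Theta_0)\ne\emptyset$ and $\hat\theta_0\in\Theta$. Then the closed loop (1), (2), (6) is defined for all $k$ and satisfies*
$$\sqrt{J_\infty^{\rm MPC}(x_0)}\le\sqrt{V_N(x_0,\hat\theta_0,\Theta_0)}+C\|\tilde\theta_0\|. \tag{9}$$
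*Consequently, for every $\varepsilon>0$,*
$$J_\infty^{\rm MPC}(x_0)\le\alpha_VV_\infty(x_0)+\alpha_f+\alpha_\Delta+a(\|\tilde\theta_0\|,\mu), \tag{10}$$
*where*
$$\alpha_V=(1+\varepsilon)^2,\quad \alpha_f=(1+\varepsilon)c_f,\quad \alpha_\Delta=\frac{(1+\varepsilon)^2}{\varepsilon}\Delta,\quad a(t,\mu)=\Big(1+\frac1\varepsilon\Big)(C+L)^2t^2 .$$

*Proof.* By Lemma 2(i), problem (6) is always feasible and Lemma 1 applies. Write the optimal plan as
$$y_k=y(x_k,\hat\theta_k,\bar v_k)=(s_{0|k},\dots,s_{N-1|k},\xi_{N|k}),$$
so that $s_{0|k}=(x_k,u_k)$. Put $s_{N|k}=(\xi_{N|k},K\xi_{N|k})$. The shifted plan is
$$y_k^+=y(x_{k+1}-e_k,\hat\theta_k,S\bar v_k)=(s_{1|k},\dots,s_{N|k},A_{cl}(\hat\theta_k)\xi_{N|k}),$$
and (3) gives
$$|s_{0|k}|^2+|y_k^+|^2\le|y_k|^2. \tag{11}$$

The candidate at time $k+1$ differs from $y_k^+$ by
$$w_k:=y(x_{k+1},\hat\theta_{k+1},S\bar v_k)-y_k^+ .$$
Change first the parameter, using (7), and then the initial state, using linearity and (5). This gives $|w_k|\le L\|\hat\theta_{k+1}-\hat\theta_k\|+\|e_k\|_P$. By Lemma 1,
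$$W:=\Big(\sum_{k\ge0}|w_k|^2\Big)^{1/2}\le\big(L+\sqrt{\|P\|/\mu}\,\big)\|\tilde\theta_0\|. \tag{12}$$

*Step 1: revisions are paid for.* Define the revision $r_k=y_k^+-y_{k+1}$. The plans over which (6) minimizes at time $k+1$ form a convex set. This set contains $y_k^++w_k$, and $y_{k+1}$ is its point of least norm. Hence $\langle y_{k+1},r_k+w_k\rangle\ge0$, and so
$$|y_k^+|^2=|y_{k+1}+r_k|^2\ge|y_{k+1}|^2+|r_k|^2-2|y_{k+1}||w_k| .$$
Together with (11), this yields
$$|s_{0|k}|^2+|r_k|^2\le|y_k|^2-|y_{k+1}|^2+2|y_{k+1}||w_k|. \tag{13}$$

To work with finite sums, fix $T\ge1$. For $k\ge T$, replace $y_k$, $y_k^+$ and all $s_{l|k}$ by zero, keeping the definition $r_k=y_k^+-y_{k+1}$. Inequality (13) remains true for $k<T$, because at $k=T-1$ it becomes (11). Put
$$E=\sum_{k<T}\big(|s_{0|k}|^2+|r_k|^2\big),\qquad Y^2=\sum_{k<T}|y_k|^2 .$$
Summing (13) and using the Cauchy–Schwarz inequality gives
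$$E\le|y_0|^2+2YW. \tag{14}$$

*Step 2: planned stages are executed or revised.* For $0\le l<N$, the $l$-th stage of $r_k$ is $r_{l|k}=s_{l+1|k}-s_{l|k+1}$. Telescoping gives, for $0\le l\le N$,
$$s_{l|k}=s_{0|k+l}+r_{0|k+l-1}+r_{1|k+l-2}+\dots+r_{l-1|k}.$$
There are $l+1$ terms on the right. For fixed $l$, each stage $s_{0|j}$ or $r_{i|j}$ occurs at most once as $k$ varies. Therefore
$$\sum_k|s_{l|k}|^2\le(l+1)E .$$
Since $\|\xi_{N|k}\|_P^2\le\beta|s_{N|k}|^2$, we obtain
$$Y^2\le\big(1+2+\dots+N+\beta(N+1)\big)E=\Gamma^2E. \tag{15}$$

*Conclusion.* By (14) and (15), $E\le|y_0|^2+2\Gamma W\sqrt E$, which implies $\sqrt E\le|y_0|+2\Gamma W$. The cost of the first $T$ closed-loop stages is at most $E$. Letting $T\to\infty$ and using (12) proves (9). Finally, insert (8) into (9) and apply $(b+c)^2\le(1+\varepsilon)b^2+(1+1/\varepsilon)c^2$ twice to obtain (10). ∎

Inequality (10) is [4, Thm. 1]. As in that paper, the constants are available a priori, $\alpha_V$ is any number above one, $\alpha_f$ comes from the terminal set, $\alpha_\Delta$ from the constraint set, and $a$ is quadratic in the initial parameter error. The numerical values of the constants differ from those in [4], and we do not claim that they are always smaller. For $\tilde\theta_0=0$, inequality (9) is exactly the classical nominal estimate.

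**Remark 1.** The estimate (2) may lie outside $\Theta_k$, so the plan $y_k$ need not stay in the tube. The proof does not require it to.

**Remark 2.** Boundedness of $\mathbb Z$ enters (9) only through $L$, and the formula in the Appendix needs only the condition on $\mu$. Thus (9) also holds for an unbounded polyhedron $\mathbb Z$ that admits such a gain. Squaring (9) then gives a bound of the form (10) with the initially computable offset $\alpha_\Delta=(1+\varepsilon)V_N(x_0,\hat\theta_0,\Theta_0)$ and any $\alpha_V,\alpha_f\ge0$. This version also applies if $V_\infty$ is defined without constraints.

## IV. Numerical example

The following example, which can be checked by hand, shows that the eliminated constant $c_\theta$ can be arbitrarily large while $C$ stays fixed. Let $M\ge2$ and
$$x_{k+1}=(\theta^*[x_k]_2+u_k,\ 0),\qquad\Theta=[-\tfrac12,\tfrac12],$$
with constraints $|[x]_1|\le2M$, $|[x]_2|\le1$ and $|u-M[x]_2|\le1$. Take $N=1$, $Q=I$, $R=1$, $K=0$, $P=\operatorname{diag}(1,5/4)$, $\mu=1/2$ and
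$$\mathbb X_0=[-1,1]\times[-\tfrac1M,\tfrac1M],\qquad \mathbb X_f=\{(z,\alpha):\alpha\ge0,\ |[z]_1|+\alpha\le2M,\ M|[z]_2|+\alpha\le1\}.$$
Assumptions 1–3 hold, with successor $(z^+,\alpha^+)=(0,1)$.

The state $x_0=(0,1)$ is feasible, with $v_0=M-1$, $z_1=(M-1,0)$ and $\alpha_1=1/2$. Every admissible input at $x_0$ is at least $M-1$, so $c_\theta\ge(M-1)^2$. The proof in [4] needs a Young parameter below $1/c_\theta$, and its coefficient of $\|\tilde\theta_0\|^2$ therefore grows at least like $(M-1)^2$. In Theorem 1 we can take $L=1$ and $\beta=5/4$, which gives $C=\sqrt{14}\,(1+\sqrt{5/2})<9.7$ for every $M$.

## V. Conclusion

The performance bound of [4] follows from the estimator inequality, the projection inequality for the optimal plan, and a telescoping identity for the planned stages. No upper bound on the value function in terms of the state is needed. Since the argument uses convexity of the set of admissible plans, it does not cover nonlinear dynamics in general.

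## Appendix

We derive a formula for $L$ under Assumptions 1–3. Put $\kappa=N\sqrt{\|P\|}$, $b=\max_{|s|=1}\|D(s)\|$ and $d=\operatorname{diam}\Theta$.

Let $s_l$ be the stages of $y(x,\theta,v)$. The difference $\delta_l$ between the states of $y(x,\theta',v)$ and $y(x,\theta,v)$ satisfies
$$\delta_0=0,\qquad\delta_{l+1}=A_{cl}(\theta')\delta_l+D(s_l)(\theta'-\theta).$$
The difference of the two plans is thus a sum of $N$ delayed free responses. By (3), each has norm at most the $P$-norm of its initial state. Hence
$$|y(x,\theta',v)-y(x,\theta,v)|\le\kappa\max_{l<N}\|D(s_l)\|\,\|\theta'-\theta\|. \tag{16}$$

Now let $v$ be admissible. The stages $s_l^*$ of $y(x,\theta^*,v)$ lie in $\mathbb Z$, so $\|D(s_l^*)\|\le\mu^{-1/2}$. Applying (16) with $\theta^*$ as the base point gives $|s_l-s_l^*|\le\kappa d\mu^{-1/2}$ for every $\theta\in\Theta$. By linearity of $D$, it follows that $\|D(s_l)\|\le(1+\kappa bd)\mu^{-1/2}$. A second application of (16) proves (7) with
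$$L=\frac{\kappa(1+\kappa bd)}{\sqrt\mu}.$$
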